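# ON THE GRADIENT METHOD FOR AN UNDERSMOOTHED ESTIMATE OF A PROBABILITY FUNCTION

Claude

*Autonomous unpublished manuscript*

**1.** Many stochastic programming problems ask for a minimum point $x^*\in R^n$ of a probability function $v(x)=P\{f(x,\xi)<0\}$, where $\xi\in R^s$ has an unknown density $p$. Given independent realizations $\xi_1,\dots,\xi_k$, Tamm [1] proposed to minimize

$$v_k(x)=\frac1k\sum_{i=1}^kM\left(-\frac{f(x,\xi_i)}h\right),\tag{1}$$

where $M$ is a smooth distribution function and $h=h_k\to0$. The theorem of [1] requires the variance of $v_k''$ to tend to zero, which in the regular case means $kh^3\to\infty$. In this range, for binary response models, Horowitz [2] obtained the rate $k^{-2/5}$ with $h\asymp k^{-1/5}$, and faster rates with kernels of higher order. Newton iterations were analysed in [3]. Without smoothing the rate is only $k^{-1/3}$ [4], and sampled problems acquire artificial local minima [5].

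Suppose that $h$ has been chosen too small, $kh^3\to0$, and that one nevertheless runs the gradient method

$$x_{j+1}=x_j-\eta\,v_k'(x_j)\tag{2}$$

with a constant step $\eta$ suitable for $v$. The same whole sample is used at every step. What does the method compute? Put

$$\sigma=(kh)^{-1/2},\qquad N=\sigma/h=(kh^3)^{-1/2},\qquad \bar x=\frac1T\sum_{j=T+1}^{2T}x_j .$$

The second derivatives of $v_k$ are of order $N\to\infty$, so the usual convergence theory does not apply.

In this paper it is shown that the method smooths the problem a second time by itself. We take $n\geqslant2$ and $h\asymp k^{-\gamma}$ with $1/3<\gamma<1$. The data are smooth, $p$ and $M'$ have compact supports, a transversality condition holds, and the method starts in a ball where $v$ is strongly convex (see A1–A5). For $\log^2k\ll T=O(N)$ the iterates form a normal cloud of width $\sigma$ around $x^*$. Their mean $\bar x$ has a bias term $O(\sigma^2)$ and an asymptotically normal random part with covariance

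$$\sigma^2H^{-1}\left(\frac\Sigma T+\frac\Xi N\right)H^{-1},\qquad H=v''(x^*),$$

where $\Sigma$ and $\Xi$ are explicit surface integrals. For $T\asymp N$ and $1/3<\gamma<2/3$, the point $\bar x$ is closer to $x^*$, by a power of $k$, than the exact minimum point of $v_k$ in the ball. At $h=k^{-3/5}$ the rate $k^{-2/5}$ reappears.

The idea that a deterministic gradient method on a rough function can imitate a stochastic one is due to Kong and Tao [6]. They identify limits of invariant distributions whose existence is assumed, and they suggest averaging without analysing it. For independent noise, the term $\Sigma/T$ is familiar from Polyak and Juditsky [7], and the form of the bias from [8]. The term $\Xi/N$ has no counterpart there. It appears because in $N$ steps an observation near the surface $f(x^*,\cdot)=0$ has a positive chance of acting repeatedly, and controlling this feedback is the main task below. The cube-root rate has earlier been improved by quasi-posterior means [9] and by splitting the sample [10]. Here the only randomness is that of the single sample in (1).

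**2.** Let $n\geqslant2$, and let $U$ be a closed ball with centre $x^*$. In the proofs we take $x^*=0$. We make the following assumptions.

A1. $M\in C^2$ is a distribution function, $K=M'$ vanishes outside $[-1,1]$, and $K'\ne0$ almost everywhere in $(-1,1)$.

A2. $f\in C^3$, and $p\in C^2$ has compact support $Y$. For $x\in U$ we have $f_y'(x,y)\neq0$ on $S_x=\{y\in Y\mid f(x,y)=0\}$, and the measure $\mu_x=p\,dS/|f_y'|$ on $S_x$ is not zero.

A3. For all distinct $x,x'$ in a neighbourhood of $U$ and all $t>0$,
$$P\{|f(x,\xi)|\leqslant t,\ |f(x',\xi)|\leqslant t\}\leqslant Ct^2/|x-x'|.$$

A4. $v'(x^*)=0$, the eigenvalues of $v''(x)$ lie in $(0,2/\eta)$ for $x\in U$, and $x_0$ is a fixed interior point of $U$.

A5. $h\asymp k^{-\gamma}$, where $1/3<\gamma<1$.

The quartic kernel satisfies A1. Assumption A3 says that different surfaces $S_x$ meet transversally. It holds for $f(x,y)=y_0+x^Ty'$, where $y=(y_0,y')$. Another example is $f(x,y)=1-|x-y|^2$, where one places a unit ball so as to miss the least probability. If $p\in C^2$ is radial, has compact support and has negative derivative at radius 1, then A2–A4 hold for small $U$ and $\eta$.

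From now on A1–A5 are in force and $k$ is large. Both $N$ and $1/\sigma$ grow as positive powers of $k$. Denote by $\nu$ the law of $\xi$, and put $w(x,t)=P\{f(x,\xi)<t\}$.

By A2, the set $\{f=0\}\cap(U\times Y)$ is covered by finitely many charts in which $f(x,y)$ replaces one coordinate of $y$. Integration in these charts shows that $w\in C^3$ for $x$ near $U$ and small $|t|$. Hence, as in [1], the function $\bar v=Ev_k$ satisfies

$$\bar v'(x)=\int K(r)\,w_x'(x,-hr)\,dr=v'(x)+O(h)\quad\text{on }U.\tag{3}$$

The same charts show that, as $x'\to x\in U$ and $t\downarrow0$,

$$t^{-1}P\{(f(x',\xi)/t,\ \xi)\in\cdot\,\}\to dr\otimes\mu_x\quad\text{vaguely on }R\times Y.\tag{4}$$

The gradient $v_k'(x)$ depends only on the observations in the layer $L(x)=\{y\in Y\mid|f(x,y)|\leqslant h\}$. By (4), $\nu(L(x))\asymp h$ on $U$.

**Lemma 1.** *The following statements hold uniformly in $x,x'\in U$ and unit vectors $e$.*

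1) *For fixed $\epsilon>0$, $\ \nu\{y\in L(x)\mid|e^Tf_x'(x,y)|\leqslant\epsilon\}\leqslant C\epsilon h$. In particular, $e^Tf_x'\ne0$ almost everywhere with respect to $\mu_x$.*

2) *For every $r>0$ there is $\beta>0$ such that $\nu(L(x)\setminus L(x'))\geqslant2\beta h$ whenever $|x-x'|\geqslant rh$.*

3) *For every $\phi>0$ there is $c>0$ such that, if $B\subset L(x)$ and $\nu(B)\geqslant\phi h$, then for all $\lambda>0$*
$$\int_B\left[1-\cos\left(\lambda K(-f/h)\,e^Tf_x'\right)\right]d\nu\geqslant ch\min(1,\lambda^2).$$

Proof. 1) On the set in question $|f(x+he/\epsilon,y)|\leqslant3h$. Apply A3, and then (4).

2) Consider sequences of pairs with $x\to x^\circ$. If $|x'-x|/h\to\infty$, then $\nu(L(x)\cap L(x'))=o(h)$ by A3. If $(x'-x)/h\to u\neq0$, then by (4) the lower limit of $h^{-1}\nu(L(x)\setminus L(x'))$ is at least the $dt\otimes\mu_{x^\circ}$-measure of $\{|t|<1,\ |t+u^Tf_x'|>1\}$. This is positive by 1). Compactness gives the claim.

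3) Choose a finite union $J\subset(-1,1)$ of closed intervals, of total length at least $2-\epsilon$, on which $K'\ne0$. Discard from $L(x)$ the points where $|e^Tf_x'|\leqslant\epsilon$ or $r=-f/h\notin J$. Their measure is at most $C\epsilon h$.

In a chart, let $r$ vary and fix the other coordinates. The derivative of $e^Tf_x'$ along such a fibre is $O(h)$. So, if the fibre meets the remaining set, the bounded function $g(r)=K(r)e^Tf_x'$ satisfies $|g'|\geqslant c(\epsilon)$ on $J$. In a bounded interval, the values $g$ with $1-\cos\lambda g\leqslant\theta^2\min(1,\lambda^2)$ form a set of length at most $C\theta$. Therefore the integrand exceeds $\theta^2\min(1,\lambda^2)$ outside a set of measure $(C\epsilon+C(\epsilon)\theta)h$. Choose $\epsilon$ and then $\theta$ to make this at most $\phi h/2$. ∎

We first record that exact minimization gains no power of $k$ from so little smoothing.

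**Lemma 2.** *If $\hat x_k$ minimizes $v_k$ over $U$, then $P\{|\hat x_k-x^*|\leqslant k^{-1/3-\epsilon}\}\to0$ for every $\epsilon>0$.*

Proof. We may assume $1/3+\epsilon<\gamma$. Put $r_i=k^{-1/3-\epsilon/(i+1)}$ for $0\leqslant i\leqslant l$, and write $\Delta(x)=v_k(x)-v_k(0)=k^{-1}\sum_iX(x,\xi_i)$. Then $|X|\leqslant1$ and $P\{X(x,\xi)\neq0\}\leqslant C(|x|+h)$. By (3), $|E\Delta(x)|\leqslant C(|x|^2+h|x|)$. Bernstein's inequality on a net of mesh $k^{-4}$ gives, with probability tending to one,
$$\sup_{|x|\leqslant r_0}|\Delta(x)|\leqslant(r_0/k)^{1/2}\log k.$$

Fix a unit vector $e$. By (4), $r_i^{-1}EX(r_ie,\xi)^2\to\int|e^Tf_x'|\,d\mu_0>0$, while the mixed moments are $O(\min(r_i,r_{i'}))$. Also $kr_i\to\infty$ and $kr_i^3\to0$. Hence the variables $(k/r_i)^{1/2}\Delta(r_ie)$, $1\leqslant i\leqslant l$, converge jointly to independent nondegenerate centred normal variables. With limiting probability $1-2^{-l}$, one of the $\Delta(r_ie)$ is below $-(r_0/k)^{1/2}\log k$. Let $l\to\infty$. ∎

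Put $a(y)=f_x'(x^*,y)$, $\mu=\mu_{x^*}$, $Q=I-\eta H$, and

$$\Sigma=\int K^2dr\int aa^Td\mu,\qquad\Gamma=\eta^2\sum_{i\geqslant0}Q^i\Sigma Q^i,\qquad\Xi=\int\frac{aa^T}{2\sqrt{\pi\,a^T\Gamma a}}\,d\mu.\tag{5}$$

These matrices are positive definite by Lemma 1. Let $\rho$ be the density of the normal law $\mathcal N(0,\Gamma)$.

**3.** We now study one step of (2) in the variables $z=x/\sigma$, $z_j=x_j/\sigma$. Write $\langle z\rangle=1+|z|$ and $j_0=\lceil\log^2k\rceil$, and let $\|\cdot\|_r$ be the $L^r$ norm of a random vector. An event is called *overwhelming* if its complement has probability $O(k^{-A})$ for every $A$.

The iterates will stay in $U$, so we may change $f$ away from $U$. Compose its first argument with a smooth, radially increasing map that has bounded derivatives, is the identity near $U$, and takes values in a slightly larger ball. Then A2 and A3 give, for all $z\in R^n$ and $z'\in U/\sigma$,

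$$\nu(L(\sigma z)\cap L(\sigma z'))\leqslant C_1h\,\omega(z-z'),\qquad\omega(z)=\min\left(1,\frac{1+|z|^{-1}}N\right).\tag{6}$$

Moreover, $\nu(L(x))\leqslant Ch$ and $\nu(L(x)\triangle L(x'))\leqslant C|x-x'|$ everywhere.

Replace the sample in (1) by a Poisson process $\Pi$ of intensity $k\nu$. This will be justified shortly. A tilde over a Poisson process means that its intensity has been subtracted. Define

$$\psi(z,y)=\nabla_z\left[hM(-f(\sigma z,y)/h)\right],\qquad\varepsilon(z)=\int\psi(z,y)\,\tilde\Pi(dy).$$

Then $|\psi(z,\cdot)|\leqslant C\sigma1_{L(\sigma z)}$ and $k\int|\psi|^2d\nu\leqslant C$, and (2) becomes

$$z_{j+1}=z_j-\eta\sigma^{-1}\bar v'(\sigma z_j)-\eta\,\varepsilon(z_j).\tag{7}$$

By Bernstein's inequality, every moment of $\varepsilon(z)$ is bounded uniformly in $z$ and $k$. The field $\varepsilon$ is the gradient of

$$V(z)=h\int\left[M(-f(\sigma z,y)/h)-M(-f(0,y)/h)\right]\tilde\Pi(dy).$$

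The integrand vanishes unless $|f(0,y)|\leqslant h+C\sigma|z|$. Since $kh^2\sigma=1/N$,

$$\|V(z)\|_2^2\leqslant C\langle z\rangle/N.\tag{8}$$

The field $\varepsilon$, and its parts introduced below, are bounded and Lipschitz with constant $Ck^2(1+\Pi(Y)/k)$. Consequently their suprema can be estimated on nets of mesh $k^{-4}$, and complements of overwhelming events are negligible in their moments.

In particular, $\sup_{U/\sigma}|\varepsilon|\leqslant\log k$ on an overwhelming event. By A4, the map $x\mapsto x-\eta v'(x)$ is a contraction of $U$ with some constant $q<1$. Let $x_j^\circ$ be its orbit from $x_0$. On this event, induction gives

$$x_j\in U,\quad|x_j-x_j^\circ|\leqslant C\sigma\log k\quad(j\geqslant0),\qquad|z_j|\leqslant C\log k\quad(j\geqslant j_0).\tag{9}$$

All the layers $L(x_j)$ then lie in a nonrandom set $W$ with $\nu(W)\leqslant Cj_0\sigma\log k\to0$. The binomial and Poisson numbers of points in $W$ are at total variation distance at most $\nu(W)$ [11]. So the sample and $\Pi$ can be coupled to agree on $W$ with probability tending to one, and the two sequences of iterates then coincide. It therefore suffices to treat $\Pi$.

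We use the exploration and sprinkling devices known from percolation theory. For $0<\delta<1$, split $\Pi$ into independent processes $\Pi'$ and $\Pi''$ of intensities $(1-\delta)k\nu$ and $\delta k\nu$. Put

$$O_j=\bigcup_{i<j}L(x_i),\qquad B_j=L(x_j)\setminus O_j.$$

Let $\mathcal F_j$ be generated by $\Pi'$ and by the restrictions of $\Pi''$ to $B_0,\dots,B_{j-1}$, and let $E_j$, $P_j$ denote conditioning on $\mathcal F_j$. By induction, $x_j$ and $B_j$ are $\mathcal F_j$-measurable, and given $\mathcal F_j$ the process $\Pi''$ is Poisson with intensity $\delta k\nu$ outside $O_j$.

For nonrandom $z$ define

$$G_j(z)=E_j\varepsilon(z),\qquad V_j(z)=E_jV(z),\qquad D_j(z)=G_{j+1}(z)-G_j(z)=\int_{B_j}\psi(z,y)\,\tilde\Pi''(dy).$$

Thus $G_j=\nabla V_j$. The noise splits into a known part and a new part:

$$\varepsilon(z_j)=\chi_j+\zeta_j,\qquad\chi_j=G_j(z_j),\qquad\zeta_j=D_j(z_j).$$

Accordingly $z_{j+1}=c_j-\eta\zeta_j$, where $c_j$ is $\mathcal F_j$-measurable. Finally, for $\phi>0$ let

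$$\tau=\min\{j\mid x_j\notin U\ \text{or}\ \nu(B_j)<\phi h\},\qquad I_j=1\{j<\tau\}.$$

The constants $C,c$ may now depend on $\phi$ and $\delta$. Constants denoted by $C_0$ depend on neither. For example, $E_j|\zeta_j|^2\leqslant C_0\delta$. Also $E_j\zeta_j=0$, and all moments of $\zeta_j$ are bounded.

Let $z_{j+1}^+=z_{j+1}+k^{-5}g_j$, where $g_j$ is an independent standard normal vector. This perturbation is used only in estimates and does not enter (7). Replacing $z_{j+1}$ by $z_{j+1}^+$ changes the values of $\varepsilon$, $G_j$, $D_j$ by $O(k^{-3})$ in every $L^r$. Put $m=n+2$.

**Lemma 3.** *On $\{j<\tau\}$ the conditional density $\rho_j$ of $z_{j+1}^+$ given $\mathcal F_j$ satisfies*
$$|\partial^\alpha\rho_j(z)|\leqslant C\langle z-c_j\rangle^{-m},\qquad|\alpha|\leqslant2.$$

Proof. The conditional characteristic function of $\zeta_j$ is $e^{\Phi}$, where
$$\Phi(t)=\delta k\int_{B_j}\left(e^{it^T\psi}-1-it^T\psi\right)d\nu,\qquad\psi=\psi(z_j,\cdot).$$
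We have $|\nabla\Phi(t)|\leqslant C|t|$, and each higher derivative of $\Phi$ is bounded. Part 3) of Lemma 1 gives $\operatorname{Re}\Phi(t)\leqslant-c\min(|t|^2,\sigma^{-2})$. So the characteristic function of $z_{j+1}^+-c_j$ and its derivatives up to order $m$ are bounded by
$$C\langle t\rangle^m\exp\{-c\min(|t|^2,\sigma^{-2})-k^{-10}|t|^2/2\}.$$
The integral of this expression against $\langle t\rangle^2dt$ is bounded, because $e^{-c/\sigma^2}$ decreases faster than any power of $k$. Fourier inversion completes the proof. ∎

On $\{j<\tau\}$ it follows that, for $\mathcal F_j$-measurable $z$ and $r\geqslant k^{-4}$,
$$P_j\{|z_{j+1}-z|\leqslant r\}\leqslant2P_j\{|z_{j+1}^+-z|\leqslant2r\}\leqslant Cr^n.\tag{10}$$
Since $n\geqslant2$, this gives
$$E_j\,\omega(z_{j+1}-z)\leqslant C/N,\qquad E_j\,\omega(z_{j+1}-z)^2\leqslant CN^{-2}\log N.\tag{11}$$

Put $u_j=\|I_j\langle c_j\rangle\|_{2m}$. From $\langle z\rangle\leqslant\langle z-c_j\rangle\langle c_j\rangle$ and the Cauchy–Schwarz inequality we obtain, for any random field $X$ and $|\alpha|\leqslant2$,
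$$E\,I_j\int|X|\,|\partial^\alpha\rho_j|\,dz\leqslant Cu_j^m\int\|X(z)\|_2\langle z\rangle^{-m}dz.\tag{12}$$

**Lemma 4.** *Uniformly in $j\geqslant j_0$,*

1) $\|I_jD_j(z_{j+1})\|_{2m}\to0$;

2) *$u_j$ and the $L^{2m}$ norms of $I_jz_{j+1}$, $I_j\chi_{j+1}$, $I_j\varepsilon(z_{j+1})$ are bounded;*

3) *$I_jE_j\chi_{j+1}=-I_j\int V_j\nabla\rho_j\,dz+O(1/N)$ in $L^1$, and $\|I_jE_j\chi_{j+1}\|_2\to0$.*

Proof. 1) Given $\mathcal F_j$, on $\{j<\tau\}$, the Poisson integral $D_j(z)$ has jumps $O(\sigma)$ and, by (6), variance at most $C\omega(z-z_j)$. Bernstein's inequality on a net shows that, on an overwhelming event,
$$I_j|D_j(z)|\leqslant C\left(\omega(z-z_j)^{1/2}+\sigma\right)\log^2k\qquad\text{for all }z\in U/\sigma.$$
By (9) we may substitute $z=z_{j+1}$. Then (11) proves 1), in fact uniformly in $j\geqslant0$.

2) By Jensen's inequality, all moments of $G_j(z)$ are bounded. Applying (12) to $X=|G_j|^{2m}$ gives $\|I_jG_j(z_{j+1}^+)\|_{2m}\leqslant Cu_j^{1/2}$. Since $\chi_{j+1}=G_j(z_{j+1})+D_j(z_{j+1})$,
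$$\|I_j\chi_{j+1}\|_{2m}\leqslant C(1+u_j^{1/2}).$$
On $\{j+1<\tau\}$, (3) and the contraction property give $|c_{j+1}|\leqslant q|c_j|+\eta|\zeta_j|+\eta|\chi_{j+1}|+C/N$. Therefore
$$u_{j+1}\leqslant qu_j+Cu_j^{1/2}+C\leqslant\tfrac{1+q}2u_j+C.$$
As $u_0\leqslant C/\sigma$, we get $u_j\leqslant C$ for $j\geqslant j_0$. The other bounds follow.

3) Integration by parts gives $E_jG_j(z_{j+1}^+)=-\int V_j\nabla\rho_j\,dz$. Adding a point $y\in B_j$ to $\Pi''$ shifts $z_{j+1}^+$ by $d(y)=-\eta\psi(z_j,y)=O(\sigma)$. The Mecke formula [12, Theorem 4.1] therefore gives
$$E_jD_j(z_{j+1}^+)=\delta k\int_{B_j}\int\psi(z,y)\left[\rho_j(z-d(y))-\rho_j(z)\right]dz\,\nu(dy).$$
Here $\psi$ is the gradient of a function bounded by $h$. Integrating by parts and using the second derivatives in Lemma 3, we bound the inner integral by $Ch\sigma$. The whole expression is $O(kh^2\sigma)=O(1/N)$, which proves the first assertion. By (8) and (12), $\|I_jE_j\chi_{j+1}\|_1\leqslant CN^{-1/2}$. Interpolation with 2) proves the second. ∎

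**4.** The bounds above deteriorate as $\phi\to0$, so they do not by themselves prevent the method from exhausting the unexplored observations. The next lemma shows that the time average of the densities $\rho_j$ has a limit independent of $\phi$.

**Lemma 5.** *Let $J\subset[j_0,\infty)$ be a nonrandom interval of integers with $|J|\to\infty$, and put*
$$\Psi(t,t')=\frac1{|J|}\sum_{j\in J}I_j\,e^{it^Tz_{j+1}+it'^T\varepsilon(z_{j+1})},\qquad r_J=\frac1{|J|}\sum_{j\in J}I_j(\rho_j-\rho).$$
*Then, for all $t,t'\in R^n$,*
$$\Psi(t,t')=e^{-(t^T\Gamma t+t'^T\Sigma t')/2}\,\Psi(0,0)+o_P(1),\tag{13}$$
*and*
$$\sup_z\langle z\rangle^{n+1}\left(|r_J(z)|+|\nabla r_J(z)|\right)=o_P(1).\tag{14}$$

Proof. For fixed $z\neq z'$ the pair $(\varepsilon(z),\varepsilon(z'))$ converges in law to two independent $\mathcal N(0,\Sigma)$ vectors. Indeed, its jumps tend to zero, and its covariance converges by (4) and (6). Put
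$$X(z)=e^{it'^T\varepsilon(z)}-e^{-t'^T\Sigma t'/2}.$$
Then $EX(z)\overline{X(z')}\to0$, so the integral of $X$ over any fixed cube tends to zero in $L^2$.

On $\{j<\tau\}$ the functions $e^{it^Tz}\rho_j(z)$ are bounded and Lipschitz with nonrandom constants. Approximate them by step functions on a fixed fine grid in a large cube, and use (12) outside the cube. This gives $I_j\int Xe^{it^Tz}\rho_j\,dz\to0$ in $L^1$, uniformly in $j\geqslant j_0$.

Given $\mathcal F_j$, the field $\varepsilon-D_j$ is independent of $z_{j+1}^+$, because it does not involve $\Pi''$ on $B_j$. We may remove $D_j$ by Lemma 4, integrate over $z_{j+1}^+$, and then restore $D_j$, since
$$I_jE_j\int|D_j|^2\rho_j\,dz\leqslant CI_j\int\omega(z-z_j)\rho_j\,dz\leqslant C/N.$$
Consequently, in $L^1$ and uniformly in $j\geqslant j_0$,
$$I_jE_je^{it^Tz_{j+1}+it'^T\varepsilon(z_{j+1})}=e^{-t'^T\Sigma t'/2}\,I_j\int e^{it^Tz}\rho_j\,dz+o(1).$$

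The $j$th term of $\Psi$ is bounded and $\mathcal F_{j+2}$-measurable. After subtracting their $E_j$-expectations, terms whose indices differ by at least two are orthogonal. Hence
$$\Psi(t,t')=e^{-t'^T\Sigma t'/2}\,\frac1{|J|}\sum_{j\in J}I_j\int e^{it^Tz}\rho_j\,dz+o_P(1)=e^{-t'^T\Sigma t'/2}\,\Psi(t,0)+o_P(1).\tag{15}$$

By (3), (7) and (9), on an overwhelming event $z_{j+2}=Qz_{j+1}-\eta\varepsilon(z_{j+1})+o(1)$ uniformly in $j\geqslant j_0$. Since $I_j$ is monotone, shifting the index costs $O(1/|J|)$. Thus
$$\Psi(t,0)=\Psi(Qt,-\eta t)+o_P(1)=e^{-\eta^2t^T\Sigma t/2}\,\Psi(Qt,0)+o_P(1).$$
Iterate this $l$ times. By Lemma 4, $E|\Psi(Q^lt,0)-\Psi(0,0)|\leqslant Cq^l|t|$. Letting $k\to\infty$ and then $l\to\infty$ proves (13).

By Lemmas 3 and 4, $\sup_z\langle z\rangle^{n+2}|\partial^\alpha r_J(z)|$ has bounded expectation for $|\alpha|\leqslant2$. By the Arzelà–Ascoli theorem, $r_J$ is tight in the norm appearing in (14). By (13) and (15), every limit has zero Fourier transform. This proves (14). ∎

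From now on $T=T_k$ satisfies the following assumption.

A6. $T/\log^2k\to\infty$ and $T/N\to\kappa\in[0,\infty)$.

**Lemma 6.** *For every $\epsilon>0$ there is $\phi>0$ such that $\limsup_kP\{\tau\leqslant2T\}\leqslant\epsilon$.*

Proof. The time $\tau$ does not depend on $\delta$, so take $\delta=1/2$. We shall choose constants in the order $r,\beta,l,\phi,R$. Let $J_0=[0,j_0)$, and divide $[j_0,2T)$ into intervals $J_1,\dots,J_l$ of nearly equal length. Whatever $l$ and $\phi$ are, (14) shows that with probability tending to one
$$\sum_{j\in J_i}I_j\rho_j(z)\leqslant C_0\frac Nl\langle z\rangle^{-n-1}\qquad(z\in R^n,\ 1\leqslant i\leqslant l).\tag{16}$$

*Close returns.* Let $\mathcal A_j$ be the event that $j<\tau$ and $|z_{j+1}-z_i|\leqslant r/N$ for some $i\leqslant j$. Let $\mathcal B$ be the union of the balls of radius $2r/N$ about $z_0,\dots,z_{2T}$. As in (10), on the event (16),
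$$\sum_{j<2T}P_j(\mathcal A_j)\leqslant2\int_{\mathcal B}\sum_{j<2T}I_j\rho_j\,dz\leqslant(C_0N+Cj_0)\,C_0N(r/N)^n\leqslant C_0r^n+o(1).$$
Stopping this sum before it exceeds $\epsilon$ shows that
$$P\Big(\bigcup_{j<2T}\mathcal A_j\Big)\leqslant\epsilon+P\Big\{\sum_{j<2T}P_j(\mathcal A_j)>\epsilon\Big\}.$$
Choose $r$ with $C_0r^n<\epsilon$. Then, outside an event of probability $\epsilon+o(1)$, the points $z_j$, $j\leqslant\min(\tau,2T)$, are more than $r/N$ apart.

For any fixed $R$, (10) also bounds by $CT^3N^{-2n}\to0$ the probability that one of these points has two predecessors within distance $2R/N$. We exclude both exceptional events, and also the failure of (9) and (16).

*Choice of $\phi$.* Take $\beta$ from part 2) of Lemma 1, and put
$$\Lambda(y)=\int1_{L(\sigma z)}(y)\langle z\rangle^{-n-1}dz.$$
By (6), $\int_{L(x)}\Lambda\,d\nu\leqslant C_0h/N$ for $x\in U$. So the set $Y_0=\{\Lambda\leqslant C_0/(\beta N)\}$ satisfies $\nu(L(x)\setminus Y_0)\leqslant\beta h$. By (16), we can fix $l$, independently of $\phi$, so large that
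$$\sum_{j\in J_i}I_j\int\nu(B\cap L(\sigma z))\rho_j(z)\,dz\leqslant C_0\frac Nl\int_B\Lambda\,d\nu\leqslant\frac12\nu(B)\tag{17}$$
for all measurable $B\subset Y_0$ and $1\leqslant i\leqslant l$. Put $\phi=2^{-l-2}\beta$.

*Distant iterates.* Fix $z,z'$ in a net of mesh $k^{-4}$ in $U/\sigma$. Start with
$$B^0=(Y_0\cap L(\sigma z))\setminus L(\sigma z').$$
Obtain $B^{i+1}$ from $B^i$ by removing the layers $L(x_{j+1})$ with $j\in J_i$, $j<\tau$ and $|z_{j+1}-z|>R/N$. The set $B^i$ is $\mathcal F_j$-measurable for $j\in J_i$. For such $j$ put
$$X_j=I_j\,1\{|z_{j+1}-z|>R/N\}\,\nu(B^i\cap L(x_{j+1}))/h.$$
By (6) and (11), $0\leqslant X_j\leqslant2C_1/R$ and $E_jX_j^2\leqslant CN^{-2}\log N$. With $\theta=R\log N/(4C_1)$ we have $e^{\theta X_j}\leqslant N^{1/2}$, and hence
$$E_je^{\theta X_j}\leqslant\exp\{\theta E_jX_j+C\theta^2N^{-3/2}\log N\}.$$
There are $O(N)$ steps, so the exponential Markov inequality gives
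$$P\Big\{\sum_{j\in J_i}(X_j-E_jX_j)>\phi\Big\}\leqslant2N^{-R\phi/(4C_1)}.$$
Choose $R\geqslant4C_1/\phi$ so large that, with probability tending to one, none of these events occurs for any $i$ and any pair of net points.

Write $b_i=\nu(B^i)/h$. By (11), $\sum_{J_0}E_jX_j\leqslant Cj_0/N=o(1)$. For $i\geqslant1$, (17) gives $\sum_{J_i}E_jX_j\leqslant b_i/2+o(1)$, where the $o(1)$ accounts for replacing $z_{j+1}$ by $z_{j+1}^+$. Thus
$$b_1\geqslant b_0-\phi-o(1),\qquad b_{i+1}\geqslant b_i/2-\phi-o(1),$$
and so, uniformly over the net,
$$b_{l+1}\geqslant2^{-l}b_0-2\phi-o(1).\tag{18}$$

*Conclusion.* We have $\tau\geqslant1$, since $\nu(L(x_0))\geqslant2\beta h$. Suppose that $\tau\leqslant2T$. Choose net points $z$ and $z'$ closest to $z_\tau$ and to its nearest predecessor, respectively. Then $b_0\geqslant\beta-o(1)$, and (18) gives $b_{l+1}\geqslant2\phi-o(1)$.

All other predecessors are farther than $R/N$ from $z$. Their layers have been removed from $B^{l+1}$, except possibly $L(x_0)$, whose removal costs at most $2C_1h/R\leqslant\phi h/2$. Therefore $\nu(B_\tau)\geqslant(3\phi/2-o(1))h$. As $x_\tau\in U$, this contradicts the definition of $\tau$. ∎

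**5.** We can now describe the output of the method. Let $v'''(x^*)[\Gamma]$ be the vector with components $\sum_{j,l}\Gamma_{jl}\,\partial_i\partial_j\partial_lv(x^*)$, and put
$$b=-\tfrac12H^{-1}v'''(x^*)[\Gamma].$$

**Theorem 1.** *Let $n\geqslant2$, let* A1–A6 *hold, and let $x_j$ be defined by* (1) *and* (2). *Then*

1) *the empirical distribution of the pairs $\sigma^{-1}(x_j-x^*,\ v_k'(x_j))$, $T<j\leqslant2T$, converges in probability, weakly and with its first two moments, to the law of $(Z,\ HZ+Z')$, where $Z\sim\mathcal N(0,\Gamma)$ and $Z'\sim\mathcal N(0,\Sigma)$ are independent;*

2) *the mean of these iterates satisfies*
$$\bar x-x^*=\frac\sigma{\sqrt T}Z_k+\sigma^2\left(b+o_P(1)\right),\qquad Z_k\Rightarrow\mathcal N\left(0,\ H^{-1}(\Sigma+\kappa\Xi)H^{-1}\right).$$

Proof. 1) On $\{\tau>2T\}$ we have $I_j=1$ for $j\in J=[T,2T)$. By (13) and Lemma 6, the empirical characteristic function of the pairs $(z_j,\varepsilon(z_j))$ converges in probability to that of $(Z,Z')$. The $L^{2m}$ bounds of Lemma 4 give convergence of the first two moments. Finally, $\sigma^{-1}v_k'(x_j)=Hz_j+\varepsilon(z_j)+o(1)$ uniformly on the event (9).

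2) We first consider
$$\Theta=\int\varepsilon\rho\,dz=h\int g_k\,d\tilde\Pi,\qquad g_k(y)=-\int M(-f(\sigma z,y)/h)\,\nabla\rho(z)\,dz.$$
Since $\int\nabla\rho\,dz=0$, we may subtract $M(-f(0,y)/h)$ in the last integrand. This shows that $|g_k(y)|\leqslant C_0\exp\{-f(0,y)^2/(C_0\sigma^2)\}$.

Suppose that $y$ tends to a point of $S_0$ where $a\neq0$, and that $f(0,y)/\sigma\to r$. As $h/\sigma\to0$,
$$g_k(y)\to-\int1\{r+a^Tz<0\}\,\nabla\rho(z)\,dz=-a\,\varphi_a(r),$$
where $\varphi_a$ is the density of $\mathcal N(0,a^T\Gamma a)$. Integration in the charts of Section 2 gives
$$\operatorname{cov}(\sqrt N\,\Theta)=\sigma^{-1}\int g_kg_k^T\,d\nu\to\iint aa^T\varphi_a(r)^2\,dr\,d\mu=\Xi.$$
The jumps of $\sqrt N\,\Theta$ are $O(h\sqrt N)=o(1)$. Hence
$$\sqrt N\,\Theta\Rightarrow\mathcal N(0,\Xi),\qquad\|\Theta-E_j\Theta\|_2\leqslant\|\Theta-E_0\Theta\|_2\leqslant C_0\sqrt{\delta/N}.\tag{19}$$

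Fix $\phi$ and $\delta$. With all sums taken over $j\in J$, write
$$\sum I_j\varepsilon(z_{j+1})=\sum d_j+\sum I_j\zeta_{j+1}+\sum I_jE_j\chi_{j+1},\qquad d_j=I_j(\chi_{j+1}-E_j\chi_{j+1}).$$
The second sum on the right consists of martingale differences and has $L^2$ norm at most $C_0\sqrt{\delta T}$. By Lemma 4, the third equals $-\sum I_j\int V_j\nabla\rho_j\,dz+O(T/N)$ in $L^1$.

Divide $J$ into $l$ nearly equal intervals, and let $j'$ be the first index of the interval containing $j$. Since $V_j(z)$ is a martingale in $j$, orthogonality of its increments gives
$$\sum\|V_j(z)-V_{j'}(z)\|_2\leqslant2Tl^{-1/2}\|V(z)\|_2.$$
By (8) and (12), replacing $V_j$ by $V_{j'}$ therefore costs at most $Cl^{-1/2}T/\sqrt N$ in $L^1$. By (8) and (14), applied on each interval, then replacing $\rho_j$ by $\rho$ costs $o_P(T/\sqrt N)$. What remains is $\sum I_jE_{j'}\Theta$, to which (19) applies. Since $T/\sqrt N\leqslant C_0\sqrt T$ and $l$ is arbitrary,
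$$\frac1{\sqrt T}\sum I_j\varepsilon(z_{j+1})=\frac1{\sqrt T}\sum d_j+\frac\Theta{\sqrt T}\sum I_j+\Delta_k,\qquad\limsup_kE\min(1,|\Delta_k|)\leqslant C_0\sqrt\delta.\tag{20}$$
Lemma 4 also gives
$$\limsup_k\frac1T\sum E|d_j-I_j\varepsilon(z_{j+1})|^2\leqslant C_0\delta,\qquad\frac1{T^2}\sum E|d_j|^4\to0.\tag{21}$$

By Lemma 6 and a diagonal argument, we can let $\phi=\phi_k$ and $\delta=\delta_k$ tend to zero so slowly that $P\{\tau\leqslant2T\}\to0$, $\Delta_k=o_P(1)$, and both expressions in (21) tend to zero. By the proof of 1), $T^{-1}\sum\varepsilon(z_{j+1})\varepsilon(z_{j+1})^T\to\Sigma$ in probability, a statement involving neither $\phi$ nor $\delta$. It follows that
$$T^{-1}\sum d_jd_j^T\to\Sigma\ \text{ in probability},\qquad T^{-1}E\max_j|d_j|^2\to0.$$
Under these two conditions the martingale central limit theorem [13] gives $T^{-1/2}\sum d_j\Rightarrow\mathcal N(0,\Sigma)$.

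Both conditions and the martingale property persist after conditioning on $\mathcal F_0$-events whose probabilities are bounded away from zero. So $T^{-1/2}\sum d_j$ is asymptotically independent of $\sqrt N\,E_0\Theta$ and, by (19), of $\sqrt N\,\Theta$. Now (20) yields
$$\frac1{\sqrt T}\sum_{j=T+1}^{2T}\varepsilon(z_j)\Rightarrow\mathcal N(0,\Sigma+\kappa\Xi).\tag{22}$$

On the event (9), Taylor's formula and (3) give, uniformly in $j>T$,
$$\sigma^{-1}\bar v'(\sigma z_j)=Hz_j+\tfrac\sigma2v'''(0)[z_jz_j^T]+o(\sigma|z_j|^2)+O(1/N).$$
Average (7) over $T<j\leqslant2T$. The telescoping term is $O(T^{-1}\log k)$. By A6, both it and $1/N$ are $o(T^{-1/2})$. Using 1) for the quadratic term, we obtain
$$\sigma^{-1}H\bar x=-\frac1T\sum_{j=T+1}^{2T}\varepsilon(z_j)-\frac\sigma2v'''(0)[\Gamma]+o_P(\sigma)+o_P(T^{-1/2}).$$
Together with (22), this proves the theorem. ∎

**Corollary.** *Let the assumptions of Theorem 1 hold.*

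1) *If $\kappa>0$, then*
$$\bar x-x^*=O_P\left(k^{-(1+\gamma)/4}+k^{-(1-\gamma)}\right).$$
*If also $\gamma<2/3$, there is $\epsilon>0$ such that $P\{|\bar x-x^*|\leqslant k^{-\epsilon}|\hat x_k-x^*|\}\to1$, where $\hat x_k$ minimizes $v_k$ over $U$.*

2) *If $h=k^{-3/5}$ and $T\sim\kappa k^{2/5}$ with $\kappa>0$, then*
$$k^{2/5}(\bar x-x^*)\Rightarrow\mathcal N\left(b,\ H^{-1}(\kappa^{-1}\Sigma+\Xi)H^{-1}\right).$$

3) *Let $\hat H$ and $\hat S$ be the slope matrix and residual covariance in the least squares affine regression of $v_k'(x_j)$ on $x_j$, $T<j\leqslant2T$. Then $\hat H\to H$ and $\sigma^{-2}\hat S\to\Sigma$ in probability. If $\kappa=0$ and $T\sigma^2\to0$, then*
$$T\,|\hat S^{-1/2}\hat H(\bar x-x^*)|^2\Rightarrow\chi_n^2.$$

Proof. Since $\sigma/\sqrt N=(h/k)^{1/4}$, statements 1) and 2) follow from part 2) of the theorem and Lemma 2. The limits of $\hat H$ and $\sigma^{-2}\hat S$ follow from the convergence of moments in part 1). When $T\sigma^2\to0$, the bias is $o(\sigma/\sqrt T)$, which gives the last assertion. ∎

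Thus the iterates estimate $v''(x^*)$ consistently, although the variance of $v_k''(x^*)$ tends to infinity. The vector $\sigma\Theta$ in the proof is the centred gradient at $x^*$ of $v_k$ convolved with $\mathcal N(0,\sigma^2\Gamma)$. In this sense the method replaces the bandwidth $h$ by the larger bandwidth $(kh)^{-1/2}$. The case $n=1$ and runs with $T/N\to\infty$ are not covered by the theorem.

## SUMMARY

The gradient method with a constant step is applied to the kernel estimate $v_k$ of a probability function in dimension $n\geqslant2$, with bandwidth $h\asymp k^{-\gamma}$, $1/3<\gamma<1$. We assume smoothness, compact supports, transversality, a step that is stable for the true function, and a start in a ball where that function is strongly convex. For $\log^2k\ll T=O((kh^3)^{-1/2})$, the mean of $T$ iterates has an explicit bias term and an asymptotically normal random part, whose covariance accounts for the repeated use of the sample. When $T\asymp(kh^3)^{-1/2}$ and $\gamma<2/3$, this mean is more accurate, by a power of $k$, than the exact minimum point of $v_k$ in the ball. For such $T$ and $\gamma=3/5$, its rate is $k^{-2/5}$.
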